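\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Hc}{\overline{\mathbb{H}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}

\title{Simultaneous and Probabilistic Stabilization of Multi-Output Plants
by Linear Time-Invariant Controllers Are Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study the design of one linear time-invariant controller, of finite but unrestricted order, for a finite family of plants, such as the samples drawn by a randomized algorithm. We prove that no algorithm decides whether a stabilizing controller exists. This holds for single-input, multi-output plants of order seven which differ only in a rational output matrix, with the numbers of plants and outputs bounded by absolute constants. It follows that the smallest achievable probability of instability cannot be computed to within a certain absolute constant, even by a randomized algorithm. Moreover, the controller order has no computable bound, and no computable finite system of linear or bilinear matrix inequalities characterizes stabilizability. We also establish undecidability for single-input dynamic state feedback. The proof uses the elliptic modular function to reduce Hilbert's tenth problem to an interpolation problem for Hurwitz polynomials. The case of one input and one output is not settled.
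\end{abstract}

\section{Introduction}\label{sec:intro}

Randomized methods are widely used for the control of uncertain systems, see for instance \cite{TCD}. They replace the uncertain plant by finitely many samples and design one controller for all of them. Two questions then arise: how many samples are needed, and whether the sampled problem can be solved. The first has been answered in great generality by statistical learning theory \citep{Vid01,VB01,ATC} and by the scenario approach \citep{CC}.

Along these lines, \cite{CDTVW} bounded the Vapnik-Chervonenkis dimension of uncertain linear and bilinear matrix inequalities (LMIs and BMIs), and derived sample complexity bounds and a sequential design algorithm. Their bounds are linear in the number of design variables, so the order of the controller must be selected beforehand. If the sampled inequalities turn out to be infeasible, the designer does not know whether the order was too low or whether no linear controller works. One would like to have an order beyond which it is useless to search, or some other test that distinguishes the two cases.

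When the specification is stability, this is the classical simultaneous stabilization problem. For two plants it was solved by \cite{SM} and \cite{VV}, through the parity interlacing property of \cite{YBL}. For three plants, interlacing conditions do not suffice \citep{BGMR}, and there is no criterion consisting of a fixed finite combination of rational operations and sign tests \citep{BG}. The latter property, called rational undecidability, does not exclude an algorithm. To our knowledge, the existence of an algorithm has remained open, for scalar as well as multivariable plants; see \cite{Blo94} and \cite{BT00} for background. Simultaneous stabilization by static output feedback is NP-hard \citep{BT97}, and this has recently been proved even for a single plant \citep{Lof,ACNT}. However, all stabilization problems with a fixed controller order are decidable \citep{ABJ}.

The main contribution of this paper is to prove that simultaneous stabilization by a linear time-invariant controller of unrestricted order is undecidable in the sense of Turing. The plants have one input, seven states and several outputs, and only the output matrix is uncertain. The numbers of plants and outputs are bounded by absolute constants. Hence a sample of bounded size reveals the whole family with high confidence, and the obstacle is purely computational. We derive consequences for probabilistic design, for bounds on the controller order and for LMI and BMI formulations, and we extend the undecidability result to dynamic state feedback. Remark~\ref{rem:related} describes the earlier ideas used in the proof.

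Finally, we illustrate the construction with a family of 491 plants of order seven which is simultaneously stabilizable, but only by controllers with more than eight million states.

\section{Problem Formulation}\label{sec:problem}

We consider the plants
\begin{equation}\label{eq:plant}
\dot x=A(q)x+B(q)u,\qquad y=C(q)x,\qquad q\in\{1,\ldots,N\},
\end{equation}
where $u$ is scalar, $y\in\R^p$ and all matrices have rational entries. A \emph{controller} of order $\nu\ge0$ is a system
\[
\dot{\hat x}=\hat A\hat x+\hat By,\qquad u=\hat C\hat x+\hat Dy,\qquad \hat x\in\R^\nu,
\]
with real design parameters $\theta=(\hat A,\hat B,\hat C,\hat D)$. It \emph{stabilizes} plant $q$ if the characteristic polynomial of
\[
A_{\rm cl}(\theta,q)\doteq
\begin{bmatrix}A(q)+B(q)\hat DC(q)&B(q)\hat C\\ \hat BC(q)&\hat A\end{bmatrix}
\]
is Hurwitz, that is, has all its roots in the open left half-plane.

\begin{problem}[Simultaneous stabilization]\label{prob:sim}
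Given the plants \eqref{eq:plant}, decide whether some controller, of any order, stabilizes all of them.
\end{problem}

Next, let $q$ be random, with given rational probabilities.

\begin{definition}[Probability of violation]
The probability of violation $V(\theta)$ is the probability that $\theta$ does not stabilize plant $q$. Its minimum over controllers of all orders is denoted by $V^*$.
\end{definition}

The minimum is attained because $V$ takes finitely many values.

\begin{problem}[Probabilistic stabilization with accuracy $\varepsilon$]\label{prob:prob}
Given the plants \eqref{eq:plant} and their probabilities, decide whether $V^*\le\varepsilon$.
\end{problem}

An \emph{algorithm} is a Turing machine, with no limit on time or memory. A \emph{randomized algorithm} may also toss fair coins, and can therefore draw samples of $q$.

\subsection{Sequential Strategy for the Controller Order}\label{sec:seq}

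A stabilizing controller of order $\nu$ exists if and only if the BMIs
\begin{equation}\label{eq:BMI}
X_q\succ0,\qquad A_{\rm cl}(\theta,q)^TX_q+X_qA_{\rm cl}(\theta,q)\prec0,\qquad q=1,\ldots,N,
\end{equation}
are feasible in $\theta,X_1,\ldots,X_N$. Each plant has its own Lyapunov matrix, so this condition is exact. Feasibility of a finite system of polynomial equations and inequalities with rational coefficients is decidable \citep{Tar}. In particular, \eqref{eq:BMI} can be tested successively for $\nu=0,1,2,\ldots$. This sequential strategy stops exactly when the answer to Problem~\ref{prob:sim} is positive. The question is whether it can be supplied with a termination rule for the negative case.

\section{Diophantine Equations and Positive Real Functions}\label{sec:background}

In this section, we recall three classical facts and derive the estimates needed later. The first fact is the negative solution of Hilbert's tenth problem, see \cite{Mat}.

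\begin{theorem}[Davis, Putnam, Robinson and Matiyasevich]\label{th:DPRM}
There is a polynomial $U(n,z_1,\ldots,z_m)$ with integer coefficients such that no algorithm decides, given a natural number $n$, whether $U(n,\cdot)$ has a zero in $\Z^m$.
\end{theorem}

Let $\HH$ be the open right half-plane. An analytic function $h$ is called \emph{real} if $h(\bar s)=\overline{h(s)}$, and \emph{positive real} if, in addition, it maps $\HH$ into $\HH$. For $h\in\HH$, define
\begin{equation}\label{eq:M}
M(h)\doteq16e^{-h}\prod_{n\ge1}\left(\frac{1+e^{-2nh}}{1-e^{-(2n-1)h}}\right)^{8}
=16e^{-h+\psi(h)},
\end{equation}
where, with principal logarithms,
\[
\psi(h)\doteq8\sum_{n\ge1}\Big(\log(1+e^{-2nh})-\log(1-e^{-(2n-1)h})\Big).
\]
We have $M=\lambda/(1-\lambda)$, where $\lambda$ is the elliptic modular function evaluated at $\ii h/\pi$, see \cite{BB}. The second classical fact is that $\lambda$ is a covering map of the upper half-plane onto $\mathbb C\setminus\{0,1\}$, see \cite{Ahl}. Hence $M$ is a covering map of $\HH$ onto $\mathbb C\setminus\{0,-1\}$.

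\begin{lemma}[Functions omitting two values]\label{lem:M}\leavevmode
\begin{enumerate}
\item[(i)] On $(0,\infty)$, the function $\psi$ is positive and decreasing, and $M$ is a decreasing bijection onto $(0,\infty)$.
\item[(ii)] If $\re h\ge2$, then $|\psi(h)|$ and $|\psi'(h)|$ are at most $16e^{-\re h}$.
\item[(iii)] If $f$ is real and analytic in $\HH$, omits $0$ and $-1$, and satisfies $f(1)>0$, then $f=M\circ h$ for a positive real function $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement (i) is immediate from the series. With $\rho=e^{-\re h}\le e^{-2}$, both quantities in (ii) are at most $8\sum_nn\rho^n/(1-\rho)=8\rho/(1-\rho)^3\le16\rho$. For (iii), let $t>0$ satisfy $M(t)=f(1)$. Since $\HH$ is simply connected, $f$ has a unique analytic lift $h:\HH\to\HH$ with $h(1)=t$. The function $\overline{h(\bar s)}$ is also such a lift, so $h$ is real.
\end{proof}

The third fact is the Herglotz-Cauer representation \citep{Cau}: every positive real function has the form
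\begin{equation}\label{eq:cauer}
h(s)=\int_{[0,1]}\frac{s\,d\mu(v)}{v+(1-v)s^2}
\end{equation}
for a finite positive measure $\mu$. In terms of the usual frequency variable $\Omega$, we have $v=\Omega^2/(1+\Omega^2)$. Point masses at $v=1$ and $v=0$ give the functions $ts$ and $t/s$. The next lemma shows that the values at $1$ and $\sqrt2$ reveal whether $h$ is close to one of these two. Throughout the paper,
\[
\omega\doteq e^{\ii\pi/3},\qquad \kappa\doteq4\pi/\sqrt3=7.255\ldots
\]

\begin{lemma}[Nearly extremal functions]\label{lem:PR}
Let $h$ be positive real, let $t=h(1)$, and define
\[
\Delta^+(h)\doteq\sqrt2\,t-h(\sqrt2),\qquad \Delta^-(h)\doteq h(\sqrt2)-t/\sqrt2 .
\]
Then $\Delta^\pm(h)\ge0$, $|h'(1)|\le t$, and
\begin{align*}
\max\{|h'(1)-t|,\ |h(\omega)-t\omega|\}&\le10\,\Delta^+(h),\\
\max\{|h'(1)+t|,\ |h(\omega)-t/\omega|\}&\le10\,\Delta^-(h).
\end{align*}
\end{lemma}

\begin{proof}
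The measure in \eqref{eq:cauer} has total mass $t$. Therefore
\[
ts-h(s)=s(s^2-1)\int\frac{(1-v)\,d\mu}{v+(1-v)s^2},\qquad
h(s)-\frac ts=\frac{s^2-1}{s}\int\frac{v\,d\mu}{v+(1-v)s^2}.
\]
Let $I^+=\int(1-v)\,d\mu$ and $I^-=\int v\,d\mu$. Differentiation at $s=1$ gives $t-h'(1)=2I^+$ and $h'(1)+t=2I^-$, so $|h'(1)|\le t$. At $s=\sqrt2$ the denominator lies in $[1,2]$, so $0\le I^\pm\le2\sqrt2\,\Delta^\pm(h)$. At $s=\omega$ its modulus is at least $1/2$, and $|\omega^2-1|=\sqrt3$. The two maxima are thus at most $2\sqrt3\,I^\pm\le4\sqrt6\,\Delta^\pm(h)$.
\end{proof}

\section{Main Results}\label{sec:main}

We now show that every Diophantine equation can be written as a simultaneous stabilization problem. The state equation is always the same. Define
\begin{equation}\label{eq:d}
d_0(s)\doteq(s-1)^2(s^2-2)(s^2-s+1),\qquad d(s)\doteq(s+1)d_0(s),
\end{equation}
and let $(A,B)$ be the companion pair of order seven with $\det(sI-A)=d(s)$ and
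\[
(sI-A)^{-1}B=\frac{1}{d(s)}\,[1\ \ s\ \cdots\ s^6]^T .
\]

\subsection{Undecidability of Simultaneous Stabilization}

\begin{theorem}[Diophantine equations as stabilization problems]\label{th:red}
There is an algorithm which, given a nonconstant polynomial $P$ in $m$ variables with integer coefficients, returns rational $p\times7$ matrices $C(1),\ldots,C(N)$ of rank seven with the following properties.
\begin{enumerate}
\item[(i)] If $P$ has a zero in $\Z^m$, then some stable controller stabilizes all the plants $(A,B,C(q))$.
\item[(ii)] If a controller of order $\nu$ stabilizes all these plants, then $P$ has a zero $z\in\Z^m$ with $\max_j|z_j|<\nu$.
\item[(iii)] We have $p\le7N$, and $N$ is bounded in terms of $m$ and the degree of $P$ only.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:construction} for the construction and (iii), Appendix~\ref{app:sound} for (ii), and Appendix~\ref{app:complete} for (i).
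\end{proof}

The mechanism is as follows. The output matrices impose linear relations on the closed-loop characteristic polynomials, whatever the controller is. If $E$, $F$ and $E+F$ are Hurwitz, then $F/E$ omits $0$ and $-1$ in $\HH$, and Lemma~\ref{lem:M} applies. We impose relations at $s=1$ and $s=\sqrt2$ which leave almost no slack in Lemma~\ref{lem:PR}. They force two such ratios to behave like
\[
F/E\approx16e^{-ts},\qquad G/E\approx16e^{-t/s},
\]
where the large number $t$ is chosen by the controller. The relation $F(\omega)=G(\omega)$ then forces $2t$ to be exponentially close to $\kappa k$ for an integer $k$. Finally, $G'(1)-F'(1)\approx\kappa k\,F(1)$. Multiplication by an unknown integer can thus be expressed through linear relations, and so can the evaluation of $P$.

\begin{theorem}[Undecidability]\label{th:main}
There is an absolute constant $N_0$ such that Problem~\ref{prob:sim} is undecidable for families of at most $N_0$ plants $(A,B,C(q))$ with at most $7N_0$ outputs, where $(A,B)$ is the fixed pair above and every $C(q)$ has rank seven.
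\end{theorem}

\begin{proof}
Apply Theorem~\ref{th:red} to the polynomials $U(n,\cdot)$ of Theorem~\ref{th:DPRM}, deciding the constant ones directly. Their degrees and numbers of variables are bounded independently of $n$.
\end{proof}

\subsection{Consequences for Probabilistic Design}

In this subsection, $\varepsilon_0\doteq1/N_0$, and an \emph{instance} is a family as in Theorem~\ref{th:main}, with the uniform distribution on $q$. We first show that accuracy and confidence parameters do not remove the difficulty.

\begin{corollary}[Probability of violation]\label{cor:prob}\leavevmode
\begin{enumerate}
\item[(i)] No randomized algorithm returns, for every instance and with probability greater than $1/2$, a rational number $\widehat V$ such that $|\widehat V-V^*|<\varepsilon_0/2$.
\item[(ii)] Problem~\ref{prob:prob} is undecidable for every fixed $\varepsilon\in[0,1)$.
\end{enumerate}
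\end{corollary}

\begin{proof}
Every instance has $V^*=0$ or $V^*\ge\varepsilon_0$. Comparing $\widehat V$ with $\varepsilon_0/2$ would thus solve Problem~\ref{prob:sim} with probability greater than $1/2$. The coins can be removed by a standard argument, see \cite{LMSS}. For $n=1,2,\ldots$, run the algorithm for $n$ steps on all $2^n$ coin sequences, until more than half of the runs stop with the same answer. This eventually happens, and only for the correct answer, in contradiction with Theorem~\ref{th:main}.

For (ii), fix a rational $\rho\in[0,\varepsilon]$ with $\rho+(1-\rho)\varepsilon_0>\varepsilon$; if $\varepsilon<\varepsilon_0$, we may take $\rho=0$. Give probability $\rho$ to the plant $(A,B,0)$, which cannot be stabilized, and distribute the rest uniformly over an instance. Then $V^*\le\varepsilon$ if and only if the instance is stabilizable.
\end{proof}

\begin{corollary}[Controller order]\label{cor:order}
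Let $0\le\varepsilon<\varepsilon_0$. There is no computable function $\bar\nu$ of the instance such that, whenever $V^*\le\varepsilon$, some controller of order at most $\bar\nu$ satisfies $V(\theta)\le\varepsilon$.
\end{corollary}

\begin{proof}
Here $V(\theta)\le\varepsilon$ means that $\theta$ stabilizes all the plants. Testing \eqref{eq:BMI} for $\nu\le\bar\nu$ would decide Problem~\ref{prob:sim}.
\end{proof}

Thus the number of design variables which enters the sample bounds of \cite{CDTVW} cannot be computed in advance in such a way that no stabilizable instance is lost. Changes of variables and hierarchies of relaxations do not help either.

\begin{corollary}[LMI and BMI formulations]\label{cor:BMI}
No algorithm associates with every instance either of the following objects:
\begin{enumerate}
\item[(i)] a finite system of LMIs or BMIs with rational data, which is feasible if and only if the instance is stabilizable;
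\item[(ii)] a computable sequence of such systems, some member of which is feasible if and only if the instance is not stabilizable.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i), Tarski's algorithm would decide Problem~\ref{prob:sim}. In case (ii), we could alternate between testing the next member of the sequence and testing the next order in Section~\ref{sec:seq}. Exactly one of the two searches would stop.
\end{proof}

\begin{remark}[Comments on the proof and related results]\label{rem:related}
Interpolation methods for simultaneous stabilization go back to \cite{Gho}. Functions omitting two values were used for three plants by \cite{BG} and \cite{BGMR}. Integer branches of the logarithm occur in the design of stable controllers by \cite{GP}, and the use of a periodic function to bring Hilbert's tenth problem into analysis follows \cite{Ric}. The new step is the set of linear relations which forces a controller to select unbounded integers, with exponentially small error, and to multiply them.

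The conclusion differs in kind from rational undecidability. For example, the condition $x>\pi$ is not equivalent to a fixed finite combination of rational operations and sign tests, yet it can be decided for every rational $x$.
\end{remark}

\section{State Feedback}\label{sec:state}

For state feedback, the search for a gain together with a common quadratic Lyapunov function is an LMI problem. We next show that the exact problem remains undecidable when the whole state is measured.

\begin{theorem}[Dynamic state feedback]\label{th:state}
Problem~\ref{prob:sim} is undecidable for families of at most $N_0$ stabilizable single-input pairs $(A(q),B(q))$ of order at most $7N_0$, with $C(q)=I$.
\end{theorem}

\begin{proof}
Take a family as in Theorem~\ref{th:main}. Complete the seven columns of $C(q)$ to an invertible rational $p\times p$ matrix $T_q$, and set
\[
A(q)=T_q\begin{bmatrix}A&0\\0&-I\end{bmatrix}T_q^{-1},\qquad B(q)=C(q)B .
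\]
This pair is stabilizable, and its transfer function from the input to the state is $C(q)(sI-A)^{-1}B$. For every controller, its closed-loop characteristic polynomial is that of $(A,B,C(q))$ multiplied by $(s+1)^{p-7}$. The two families therefore have the same stabilizing controllers.
\end{proof}

\begin{remark}[Scope of the results]
The construction needs many plants and outputs, and it does not settle the case of scalar plants, in particular that of three scalar plants. We make no attempt to obtain a small $N_0$. The results concern time-invariant controllers; periodic controllers behave very differently \citep{KPT}. They also concern finite families. If the output matrix ranges over the whole convex hull of the $C(q)$, the uncertainty has rank one and the problem admits an infinite-dimensional convex formulation \citep{RM}. We make no claim about its decidability.
\end{remark}

\section{Illustrative Example}\label{sec:example}

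Consider the Pell equation
\[
P(z_1,z_2)=z_1^2-109z_2^2+1=0,
\]
whose smallest solution in positive integers is $(8890182,\,851525)$. In the construction of Appendix~\ref{app:construction} we have $m=2$ and $r=19$, so that \eqref{eq:N} gives $N=491$ plants of order seven. Each of them is stabilizable by a static gain, since its output matrix has full column rank. Under the uniform distribution, $\lceil491\ln(491/\delta)\rceil$ samples contain all of them with probability at least $1-\delta$.

By Theorem~\ref{th:red}, one controller stabilizes all the plants. Nevertheless, the BMIs \eqref{eq:BMI} are infeasible for every order $\nu\le8890182$.

\section{Conclusions}

We proved that simultaneous and probabilistic stabilization by linear time-invariant controllers of unrestricted order are undecidable, already for a bounded number of single-input, multi-output plants of order seven. Sampling reduces an uncertain plant to a finite family, but no algorithm decides stabilizability of every such family. A restriction on the design, such as a prescribed controller order, therefore cannot in general be removed from randomized methods. The scalar case remains open.

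\appendix

\section{Proof of Theorem~\ref{th:red}: Construction of the Plants}\label{app:construction}

\subsection{Polynomial Inequalities}

Let $\gamma\ge1$ be the degree of $P$, and let
\[
P^h(z_1,\ldots,z_{m+1})\doteq z_{m+1}^\gamma P(z_1/z_{m+1},\ldots,z_m/z_{m+1})
\]
be its homogenization. Define
\[
Q(\xi_0,\ldots,\xi_{m+1})\doteq P^h(\xi_1-\xi_0,\ldots,\xi_{m+1}-\xi_0),
\]
and let $\|Q\|\ge1$ be the sum of the absolute values of its coefficients. Let $R_1,\ldots,R_L$, with $L=2m+6$, be the polynomials
\begin{gather}
2\xi_j-\xi_0,\qquad 2\xi_0-\xi_j\qquad(j=1,\ldots,m+1),\label{eq:R1}\\
\xi_{m+1}-\xi_0-3,\qquad 11-\xi_{m+1}+\xi_0,\label{eq:R2}\\
1-Q,\qquad 1+Q.\label{eq:R3}
\end{gather}
Expand each $R_l$, and write each nonconstant term as an integer coefficient times a product of variables, with powers written as repeated factors. Let $r-1\ge1$ be the largest number of occurrences of a single variable in the entire list.

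To each variable $\xi_j$ we attach a \emph{chain} of $r+1$ indices called \emph{cells}, numbered $0,\ldots,r$. The cells $1,\ldots,r-1$ are called \emph{inner}. We assign to each occurrence of $\xi_j$ its own inner cell of chain $j$. Some cells remain unassigned, including the first and last ones.

Let $H$ be the least integer with $H\ge\max\{10,\gamma\}$ and $r\gamma\|Q\|(30H)^{\gamma-1}<2^H$. Since $k^{\gamma-1}e^{-k}$ decreases for $k\ge\gamma$, we have
\begin{equation}\label{eq:H}
re^{-k}\le r\gamma\|Q\|(30k)^{\gamma-1}e^{-k}<1\qquad\text{for all }k\ge H .
\end{equation}

\subsection{Interpolation Conditions}

The unknowns are real polynomials $Z_0,\ldots,Z_L$ and, for each cell $c$, four real polynomials $E_c,F_c,G_c,S_c$. We collect them in a vector $\chi\in\R[s]^J$ and write
\[
O_c\doteq G_c'(1)-F_c'(1).
\]
We impose the following homogeneous linear conditions.
\begin{enumerate}
\item[(I1)] For every cell, $F_c(1)=G_c(1)$ and $F_c(\omega)=G_c(\omega)$.
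\item[(I2)] For every cell, $S_c(1)=E_c(1)-3^{4H}F_c(1)$.
\item[(I3)] In every chain, for $c=0,\ldots,r-1$ and $s=\pm\sqrt2$,
\[
E_{c+1}(s)=G_c(s),\qquad G_{c+1}(s)=16F_c(s).
\]
\item[(I4)] In every chain, $E_r(1)=E_0(1)$ and $F_r(1)=F_0(1)$.
\item[(I5)] If $c_1,\ldots,c_n$ are the cells assigned to the successive factors of a term, then
\[
F_{c_1}(1)=Z_0(1),\qquad F_{c_{i+1}}(1)=O_{c_i}\quad(i=1,\ldots,n-1).
\]
We call $O_{c_n}$ the \emph{output} of the term.
\item[(I6)] For $l=1,\ldots,L$, the value $Z_l(1)$ equals $R_l(0)Z_0(1)$ plus the sum, over the nonconstant terms of $R_l$, of the coefficient times the output.
\end{enumerate}
When $F_c(1)\ne0$, we call $\tau_c\doteq O_c/F_c(1)$ the \emph{multiplier} of the cell. Let $\widetilde R_l$ be the number obtained from $R_l$ by replacing each occurrence of a variable with the multiplier of its cell. Under (I5), condition (I6) reads
\begin{equation}\label{eq:Z}
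Z_l(1)=Z_0(1)\,\widetilde R_l .
\end{equation}

Let $\M$ be the space of vectors satisfying (I1)--(I6). It has three properties. First, the conditions are rational equations in the coefficients of $\chi$, because those at $\omega$ and $\pm\sqrt2$ express divisibility by $s^2-s+1$ and $s^2-2$. Second, $\M$ contains every vector divisible by $d_0$. Third, $\M$ is closed under multiplication by a real polynomial $\phi$. Indeed, since $F_c(1)=G_c(1)$, this multiplication changes $O_c$ into $\phi(1)O_c$.

\subsection{Output Matrices}

Compute a basis $n_1,\ldots,n_p$, with rational coefficients, of the space of vectors in $\M$ of degree at most six. Then $p\le7J$. For each entry $j=1,\ldots,J$, define the $p\times7$ matrix $C_j$ by
\[
C_j\,[1\ \ s\ \cdots\ s^6]^T=[n_{1j}(s)\ \cdots\ n_{pj}(s)]^T .
\]
The family consists of these $J$ matrices and of two more for each cell: the average of the matrices corresponding to $E_c$ and $F_c$, and the average of those corresponding to $E_c$ and $G_c$. The number of plants is
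\begin{equation}\label{eq:N}
N=6(m+2)(r+1)+2m+7 .
\end{equation}
Since $r$ is bounded in terms of $m$ and $\gamma$, this proves statement (iii).

\begin{definition}[Admissible vector]
A vector $\chi\in\M$ is admissible of degree $n$ if all its entries are monic Hurwitz polynomials of degree $n$, and all sums $E_c+F_c$ and $E_c+G_c$ are Hurwitz.
\end{definition}

\begin{lemma}\label{lem:plants}
A controller of order $\nu$ stabilizing all the plants exists if and only if there is an admissible vector of degree $\nu+7$. In this case the controller can be chosen stable. Moreover, every output matrix has rank seven.
\end{lemma}

\begin{proof}
Write the transfer function of a controller as $-[b_1\ \cdots\ b_p]/a$, where $a=\det(sI-\hat A)$ is monic of degree $\nu$ and $\deg b_i\le\nu$. By the observer canonical form, all such polynomials $a,b_1,\ldots,b_p$ occur. The closed-loop characteristic polynomial for an output matrix $C$ is
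\[
a\,d+[b_1\ \cdots\ b_p]\,C\,[1\ \ s\ \cdots\ s^6]^T .
\]
It is monic of degree $\nu+7$ and affine in $C$. The characteristic polynomials of our family are thus the entries of
\begin{equation}\label{eq:chi}
\chi=a\,d\,\mathbf 1+\sum_{i=1}^pb_in_i\in\M,
\end{equation}
where $\mathbf 1$ is the vector of ones, together with $(E_c+F_c)/2$ and $(E_c+G_c)/2$. Hence a stabilizing controller gives an admissible vector.

Conversely, let $\chi$ be admissible of degree $\nu+7$, and take $a=(s+1)^\nu$. The vector $\chi-ad\mathbf 1$ belongs to $\M$ and has degree at most $\nu+6$. Dividing by $d_0$ gives
\[
\chi-ad\mathbf 1=\sum_{j=1}^J\phi_j\,d_0\mathbf e_j+\chi_0,\qquad \deg\phi_j\le\nu,\quad\deg\chi_0\le5,
\]
where $\mathbf e_j$ are the unit vectors. The vectors $d_0\mathbf e_j$ and $\chi_0$ belong to $\M$ and have degree at most six, so they are real linear combinations of the $n_i$. This yields \eqref{eq:chi} with $\deg b_i\le\nu$.

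To compute the ranks, choose by Hermite interpolation a real polynomial vector $\chi^\circ$ with the following values. At $\omega$, all entries equal $1$. At $\pm\sqrt2$, we have $E_c=G_c=16$ and the other entries equal $1$. At $s=1$,
\[
Z_0=F_c=G_c=S_c=G_c'=1,\quad F_c'=0,\quad E_c=3^{4H}+1,\quad Z_l=R_l(1,\ldots,1)\in\{1,-3,11\}.
\]
Then $\chi^\circ\in\M$. Fix a plant, and let $\Lambda(\chi)$ be the corresponding entry of $\chi$, or average of two entries. The polynomial $\Lambda(\chi^\circ)$ is coprime with $d_0$. As $\phi$ ranges over $\R[s]$, the remainders of $\phi\chi^\circ$ modulo $d_0$ lie in $\M$, and their images under $\Lambda$ give all polynomials of degree at most five. Also $\Lambda(d_0\mathbf 1)=d_0$. Hence $\Lambda(n_1),\ldots,\Lambda(n_p)$ span all polynomials of degree at most six, and the rank is seven.
\end{proof}

\section{Proof of Theorem~\ref{th:red}: From a Controller to an Integer Zero}\label{app:sound}

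Suppose that a controller of order $\nu$ stabilizes all the plants, and let $\chi$ be the admissible vector given by Lemma~\ref{lem:plants}. Its entries are positive on $[0,\infty)$, so all multipliers are defined.

\begin{lemma}\label{lem:integer}
For every chain there is an integer $k\ge H$ such that
\[
|\tau_c-\kappa k|\le re^{-k}
\]
for all inner cells $c$ of the chain.
\end{lemma}

\begin{proof}
\emph{Step 1: lifting.} The functions $f_c=F_c/E_c$ and $g_c=G_c/E_c$ are real and analytic in $\HH$, omit $0$ and $-1$ there, and are positive at $1$. By Lemma~\ref{lem:M},
\[
f_c=M\circ\alpha_c,\qquad g_c=M\circ\beta_c,
\]
with $\alpha_c$ and $\beta_c$ positive real. By (I1), $\alpha_c(1)=\beta_c(1)\doteq t_c$, and by (I4), $t_r=t_0$. Since $S_c(1)>0$, condition (I2) gives $e^{-t_c}<M(t_c)<3^{-4H}$, so $t_c>4H$. Set
\[
t\doteq\min_ct_c,\qquad \eta\doteq re^{-t/2},
\]
the minimum being over the chain. By \eqref{eq:H}, $\eta\le re^{-2H}\le e^{-10}$.

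\emph{Step 2: the lifts are nearly extremal.} Condition (I3) gives
\[
g_c(\sqrt2)\,g_{c+1}(\sqrt2)=16f_c(\sqrt2).
\]
Taking real logarithms and using \eqref{eq:M}, we get
\[
\beta_c(\sqrt2)+\beta_{c+1}(\sqrt2)-\alpha_c(\sqrt2)
=\psi(\beta_c(\sqrt2))+\psi(\beta_{c+1}(\sqrt2))-\psi(\alpha_c(\sqrt2)).
\]
By Lemma~\ref{lem:PR}, every $\beta_c(\sqrt2)$ is at least $t/\sqrt2$. By Lemma~\ref{lem:M}, the right-hand side is therefore at most $32e^{-t/\sqrt2}\le32\eta/r$. Rewriting the left-hand side, we obtain for $c=0,\ldots,r-1$
\begin{equation}\label{eq:link}
\Delta^+(\alpha_c)+\Delta^-(\beta_c)+\Delta^-(\beta_{c+1})+\frac{t_{c+1}-t_c}{\sqrt2}\le\frac{32\eta}{r}.
\end{equation}
The first three terms are nonnegative, and the fourth sums to zero over the chain. Thus $\Delta^+(\alpha_c)\le32\eta$ and $\Delta^-(\beta_c)\le32\eta$ for all inner cells. By Lemma~\ref{lem:PR}, for these cells,
\begin{equation}\label{eq:close}
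|\alpha_c'(1)-t_c|,\ \ |\alpha_c(\omega)-t_c\omega|,\ \
|\beta_c'(1)+t_c|,\ \ |\beta_c(\omega)-t_c/\omega|\ \le\ 320\eta .
\end{equation}
Inequality \eqref{eq:link} also gives $t_{c+1}-t_c\le46\eta/r$. Since $t_r=t_0$, we can go from any cell to any other in at most $r$ forward steps around a cycle. Hence
\begin{equation}\label{eq:same}
|t_c-t_{c'}|\le46\eta\qquad\text{for all cells }c,c'\text{ of the chain}.
\end{equation}

\emph{Step 3: integrality.} Consider the inner cell $c=1$. Since $\re\omega=\re(1/\omega)=1/2$, the real parts of $\alpha_1(\omega)$ and $\beta_1(\omega)$ are at least $t/2-0.1$ by \eqref{eq:close}. At both points we thus have $|\psi|\le16e^{0.1}e^{-t/2}\le18\eta$. By (I1), $M(\alpha_1(\omega))=M(\beta_1(\omega))$. In view of \eqref{eq:M}, there is an integer $k$ with
\[
|\alpha_1(\omega)-\beta_1(\omega)-2\pi\ii k|\le36\eta .
\]
Since $\omega-1/\omega=\ii\sqrt3$, inequality \eqref{eq:close} gives $|\sqrt3\,t_1-2\pi k|\le676\eta$. Together with \eqref{eq:same}, this yields
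\begin{equation}\label{eq:tk}
|t_c-\kappa k/2|\le450\eta<0.03
\end{equation}
for all cells of the chain. As $t>4H$ and $3.62<\kappa/2<3.63$, it follows that $k\ge H\ge10$ and $t\ge3.6k$.

\emph{Step 4: the multipliers.} We have $G_c-F_c=E_c(g_c-f_c)$, $g_c(1)=f_c(1)$ and $M'/M=\psi'-1$. Therefore
\begin{equation}\label{eq:tau}
\tau_c=\frac{g_c'(1)-f_c'(1)}{f_c(1)}=\big(1-\psi'(t_c)\big)\big(\alpha_c'(1)-\beta_c'(1)\big).
\end{equation}
For an inner cell, the last factor is within $640\eta$ of $2t_c$ by \eqref{eq:close}, and its modulus is at most $2t_c$ by Lemma~\ref{lem:PR}. Hence
\[
|\tau_c-2t_c|\le640\eta+32t_ce^{-t_c}\le672\eta .
\]
By \eqref{eq:tk} and $k\ge10$, we conclude that
\[
|\tau_c-\kappa k|\le1600\eta\le1600\,re^{-1.8k}\le re^{-k}.\qedhere
\]
\end{proof}

Let $k_0,\ldots,k_{m+1}$ be the integers given by Lemma~\ref{lem:integer} for the $m+2$ chains, and let $k$ now denote their minimum. By \eqref{eq:H}, the multiplier of each inner cell of chain $j$ is within $re^{-k}<1$ of $\kappa k_j$. By \eqref{eq:Z}, all the numbers $\widetilde R_l$ are positive. We use the three groups of polynomials in turn.

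From \eqref{eq:R1}, we get $\kappa(2k_j-k_0)>-3$ and $\kappa(2k_0-k_j)>-3$. Since the $k_j$ are integers, $k_0\le2k_j$ and $k_j\le2k_0$. In particular, $k_j\le4k$ for all $j$.

From \eqref{eq:R2}, we get $1<\kappa(k_{m+1}-k_0)<13$, so $k_{m+1}-k_0=1$.

In \eqref{eq:R3}, all the multipliers and all the numbers $\kappa k_j$ have modulus at most $4\kappa k+1\le30k$. If we replace the multipliers by the numbers $\kappa k_j$, one factor at a time, each of the two expressions changes by at most $\gamma\|Q\|(30k)^{\gamma-1}re^{-k}<1$. Since $Q$ is homogeneous, it follows that
\[
\kappa^\gamma\,|Q(k_0,\ldots,k_{m+1})|<2 .
\]
The integer $Q(k_0,\ldots,k_{m+1})$ therefore vanishes. With $z_j=k_j-k_0$, this means that $P(z_1,\ldots,z_m)=0$.

It remains to bound $z$. For a real Hurwitz polynomial $W$ with roots $s_1,\ldots,s_n$, we have
\[
\frac{W'(1)}{W(1)}=\sum_{i=1}^n\re\frac1{1-s_i}\in(0,n).
\]
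Hence $\tau_c=G_c'(1)/G_c(1)-F_c'(1)/F_c(1)<\nu+7$ for every cell, and so $\kappa k_j-1<\nu+7$. Since $k_j\ge10$, this gives $0<k_j<\nu$ for all $j$, and thus $|z_j|<\nu$. Statement (ii) is proved.

\section{Proof of Theorem~\ref{th:red}: From an Integer Zero to a Controller}\label{app:complete}

Let $\Hc$ be the closed right half-plane together with $\infty$. The variable $w=(s-1)/(s+1)$ maps it onto the closed unit disc. The \emph{data} of a real function are its values at $s=1,\sqrt2,\omega,\infty$ and its derivative at $s=1$. These amount to six real numbers. By Hermite interpolation, the map from real polynomials in $w$ of degree at most five to their data is a linear bijection.

\begin{lemma}\label{lem:approx}
Let $\phi$ be real and analytic in a neighborhood of $\Hc$, and suppose that it omits a finite set $\Sigma\subset\mathbb C$ on $\Hc$. Then some real polynomial in $w$ has the same data as $\phi$ and omits $\Sigma$ on $\Hc$.
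\end{lemma}

\begin{proof}
The Taylor polynomials of $\phi$ in $w$ converge uniformly on the closed disc, and their data converge to those of $\phi$. The corrections of degree at most five which restore the data therefore tend to zero. The conclusion follows because the compact set $\phi(\Hc)$ has positive distance from $\Sigma$.
\end{proof}

We call a \emph{scale} a real polynomial in $w$ which has no zeros on $\Hc$ and equals $1$ at $s=\infty$. There are scales with arbitrary positive values at $s=1$ and $s=\sqrt2$. To see this, apply Lemma~\ref{lem:approx} with $\Sigma=\{0\}$ to the exponential of a suitable quadratic polynomial in $w$.

\begin{lemma}\label{lem:cell}
For every sufficiently large integer $k$, there are real polynomials $f,g$ in $w$ which omit $0$ and $-1$ on $\Hc$ and, as functions of $s$, satisfy
\begin{gather*}
f(\infty)=g(\infty)=1,\qquad f(\omega)=g(\omega),\qquad 0<f(1)=g(1)<3^{-4H},\\
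g(\sqrt2)>0,\qquad g(\sqrt2)^2=16f(\sqrt2),\qquad
\left|\frac{g'(1)-f'(1)}{f(1)}-\kappa k\right|\le e^{-k}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $t=\kappa k/2$, and consider the equation
\begin{equation}\label{eq:sigma}
\sigma=2\psi(t/\sqrt2+\sigma)-\psi(\sqrt2\,t+\sigma).
\end{equation}
At $\sigma=0$ the right-hand side is positive, because $\psi$ is positive and decreasing. At $\sigma=1$ it is less than $1$ for large $k$. Hence there is a solution $\sigma\in(0,1)$. Define
\[
\alpha(s)=\sigma+ts,\qquad\beta(s)=\sigma+t/s .
\]
The functions $M\circ\alpha$ and $M\circ\beta$ satisfy all the required relations at finite points. Indeed, both equal $M(t+\sigma)$ at $s=1$, and this tends to zero as $k\to\infty$. They agree at $\omega$ because $\alpha(\omega)-\beta(\omega)=2\pi\ii k$. The relation at $\sqrt2$ is equivalent to \eqref{eq:sigma}, since $2\beta(\sqrt2)-\alpha(\sqrt2)=\sigma$. As in \eqref{eq:tau}, the quotient in the last relation equals $2t(1-\psi'(t+\sigma))$, which is within $32te^{-t}\le e^{-k}$ of $\kappa k$ for large $k$.

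We now use the strict inequality $\sigma>0$ to pass to polynomials. Let $h_*>0$ satisfy $M(h_*)=1$. By \eqref{eq:M}, $h_*>\ln16>\sigma$. For $\zeta>0$, set
\[
\alpha_\zeta(s)=\sigma+\frac{ts}{(1+\zeta s)^2}+(h_*-\sigma)\frac{\zeta s}{1+\zeta s},\qquad
\beta_\zeta(s)=\sigma+\frac{t}{s+\zeta}+(h_*-\sigma)\frac{\zeta s}{1+\zeta s}.
\]
Each fraction is the reciprocal of a positive real function. Thus $\alpha_\zeta$ and $\beta_\zeta$ have real part at least $\sigma$ on $\Hc$. They are analytic near $\Hc$ and equal $h_*$ at $\infty$. As $\zeta\to0$, they converge to $\alpha$ and $\beta$ locally uniformly in $\HH$.

Add to each of them the polynomial in $w$ of degree at most five which vanishes at $s=\infty$ and restores the data of $\alpha$, respectively $\beta$, at the finite points. These corrections tend to zero uniformly on $\Hc$. For small $\zeta$, the corrected functions $\tilde\alpha$ and $\tilde\beta$ therefore map $\Hc$ into $\HH$. Then $M\circ\tilde\alpha$ and $M\circ\tilde\beta$ are real and analytic near $\Hc$, omit $0$ and $-1$, and satisfy all the required relations. These relations involve only the data, so Lemma~\ref{lem:approx} with $\Sigma=\{0,-1\}$ gives $f$ and $g$.
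\end{proof}

Let $z\in\Z^m$ be a zero of $P$, and put $z_0=0$ and $z_{m+1}=1$. For a large integer $k_0$, let $f^{(j)},g^{(j)}$ be given by Lemma~\ref{lem:cell} for $k=k_0+z_j$, and set
\[
\xi_j\doteq\frac{(g^{(j)}-f^{(j)})'(1)}{f^{(j)}(1)},\qquad j=0,\ldots,m+1 .
\]
As $k_0\to\infty$, we have $\xi_j\to\infty$ and $\xi_j-\xi_0\to\kappa z_j$. In particular, $\xi_{m+1}-\xi_0\to\kappa\in(3,11)$ and $Q(\xi)\to\kappa^\gamma P(z)=0$. We fix $k_0$ so large that all $\xi_j$ and all $R_l(\xi)$ are positive.

For the cell numbered $c$ in chain $j$, define $y_c>0$ as follows. If the cell is assigned to a factor of a term, $y_c$ is the product of the preceding variables of that term, evaluated at $\xi$; the empty product is $1$. Otherwise $y_c=1$. Choose a scale $E_c$ with
\[
E_c(1)=y_c/f^{(j)}(1),\qquad E_c(\sqrt2)=g^{(j)}(\sqrt2)^{\,c},
\]
and set $F_c=f^{(j)}E_c$ and $G_c=g^{(j)}E_c$. Then $F_c(1)=y_c$ and $O_c=\xi_jy_c$. Let $Z_0=1$, and choose scales $S_c$ and $Z_l$ with the positive values
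\[
S_c(1)=E_c(1)\big(1-3^{4H}f^{(j)}(1)\big),\qquad Z_l(1)=R_l(\xi).
\]
These functions satisfy (I1), (I2) and (I4)--(I6). They also satisfy (I3) at $s=\sqrt2$, because $g^{(j)}(\sqrt2)^2=16f^{(j)}(\sqrt2)$. All of them are polynomials in $w$ which have no zeros on $\Hc$ and equal $1$ at $s=\infty$. The sums $E_c+F_c=E_c(1+f^{(j)})$ and $E_c+G_c=E_c(1+g^{(j)})$ have no zeros on $\Hc$ either.

Finally, let $\nu$ be at least the largest degree in $w$ of these functions, and multiply all of them by $(s+\sqrt2)(s+1)^{\nu+6}$. We obtain monic Hurwitz polynomials in $s$ of degree $\nu+7$, and the sums $E_c+F_c$ and $E_c+G_c$ are Hurwitz as well. The conditions already verified are preserved, and (I3) now holds at $s=-\sqrt2$, where all entries vanish. The resulting vector is admissible, and Lemma~\ref{lem:plants} provides a stable controller which stabilizes all the plants. This proves statement (i) and completes the proof of Theorem~\ref{th:red}.

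\end{document}
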